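\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb, amsfonts}

\title{How Deep Must a Transformer Be to Represent a Kalman Filter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\g}{\mathfrak{g}}

\begin{document}
\maketitle

\begin{abstract}
A one-layer Transformer can approximate the Kalman Filter of a known, time-invariant system when its own past estimates are fed back to it. We study the general Kalman Filter, whose system matrices vary with time and arrive in the context, and ask whether a Transformer can compute it in one forward pass. We prove that no causal Transformer of fixed depth and width can do so to arbitrary accuracy, even for a scalar random walk observed by a sensor of varying quality. For a system that rotates in three dimensions, the worst-case error can be arbitrarily close to that of the estimate zero. These lower bounds use no complexity assumption, and they allow exact real arithmetic, arbitrary continuous MLPs and arbitrary positional encodings. They are also tight: at fixed width and with unrestricted MLPs, the number of layers needed for horizon $T$ is $\Theta(\alpha(T))$, where $\alpha$ is the inverse Ackermann function. We further show that $L$ layers can track products in a connected matrix Lie group, at a width independent of the horizon, exactly when its Lie algebra has derived length at most $L$. Finally, for each depth and width we give a controllable and observable family of plants that no such Transformer stabilizes.
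\end{abstract}

\section{Introduction}

Transformers \cite{vaswani} process all positions of a sequence in parallel, through a fixed number of layers. The Kalman Filter processes a sequence recursively, one step at a time. Whether the first kind of computation can replace the second is a basic question for the use of Transformers in estimation and control. Goel and Bartlett \cite{goel} gave a positive answer for the steady-state filter of a known, time-invariant system. Other positive results, both theoretical and empirical, treat unknown systems, systems described in the prompt, and conditionally Gaussian signals (e.g.\ \cite{du, akram, horvath}).

The construction of Goel and Bartlett has one layer, and its size depends on neither the horizon nor the accuracy. However, the gain is computed offline and stored in the weights, and each estimate is returned to the model as part of the next token. The recursion is therefore carried out by a loop around the Transformer. In many applications the gain cannot be computed offline: sensors report their own accuracy, sampling is irregular, or the transition matrix is read from a gyroscope. We consider this general filter and remove the loop. Can a Transformer of fixed size still represent it? If not, how fast must the depth grow with the horizon, and which property of the system is responsible?

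These are questions about state tracking, where the best-known limitations of deep Transformers assume $\mathsf{TC}^0 \neq \mathsf{NC}^1$ \cite{liu, merrill}. Unconditional lower bounds are available for hard attention or fixed Lipschitz weights \cite{hahn}, for one layer with infinite precision \cite{koz}, for related logics with restricted access to position \cite{behle}, and for diagonal state-space models \cite{shak, heo}. The closest result for general multi-layer Transformers is due to Chen, Peng and Wu \cite{cpw}, who prove a polynomial width lower bound for causal Transformers of finite precision. Their task is the composition of large function tables, and their proof counts bits. A filter needs to remember only a few real numbers, so it calls for a different argument.

\subsection{Key contributions}

We determine the depth needed to represent the Kalman Filter, up to a constant factor (Theorem \ref{thm:main}). Fix the embedding dimension and the number of heads, both sufficiently large in terms of the state dimension. Let the weights and the MLPs depend freely on the horizon $T$ and on the accuracy. Then $\Theta(\alpha(T))$ layers are necessary and sufficient. In particular, no fixed depth suffices. The lower bound already holds for a scalar random walk whose sensor variance lies in $[1,2]$, where the obstruction is the Riccati recursion. For a rotating system with a small gain, we obtain an error nearly as large as the estimate itself. To our knowledge, no earlier unconditional lower bound for a recursion of fixed dimension covers every constant depth together with arbitrary weights, MLPs and positional encodings.

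We next identify the responsible property for noise-free systems. If the transition matrices are generated by a Lie algebra $\g$, then the least depth at which a fixed width serves all horizons equals the derived length of $\g$ (Theorem \ref{thm:lie}). Heo et al.\ \cite{heo} related depth to derived length for smooth state-space models; our contribution here is the lower bound for attention with arbitrary dependence on position. We also show that the failure to filter can destabilize a control loop (Theorem \ref{thm:control}).

All of our lower bounds come from one result (Theorem \ref{thm:blind}). It produces two inputs which have different matrix products and yet give the last token exactly the same state. The inputs are nested conjugations, in the spirit of Barrington \cite{barrington} and Ben-Or and Cleve \cite{benor}. As in \cite{cpw}, earlier blocks are much longer than later ones. The Borsuk--Ulam theorem was applied to a single pooling layer by Wagstaff et al.\ \cite{wagstaff}; we use a version for products of spheres to treat all layers at once. Our upper bound combines a causal variant of the prefix circuits of \cite{cfl, alon} with the shifted grids of Kolmogorov and Sprecher \cite{kolmogorov, sprecher}.

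The scope of these results has two limits. The lower bounds concern worst-case real inputs and rely on continuity, so they say nothing about finite alphabets or about $\mathsf{TC}^0$. They also take effect only at enormous horizons. The upper bound, which uses enormous MLPs, shows that this is unavoidable for any argument that constrains only depth and width.

\section{Preliminaries}

\subsection{Time-Varying Filtering}

We consider the system
$$x_t = A_t x_{t-1} + w_t, \qquad y_t = C_t x_t + v_t,$$
with state $x_t \in \R^n$. The variables $x_0 \sim \mathcal N(\widehat x_0, P_0)$, $w_t \sim \mathcal N(0, Q_t)$ and $v_t \sim \mathcal N(0,R_t)$ are independent, and $R_t \succ 0$. The Kalman Filter computes $\widehat x_t = \mathbb E[x_t \mid y_1, \dots, y_t]$ by
\begin{align*}
P_t^- &= A_t P_{t-1} A_t^\top + Q_t, & K_t &= P_t^- C_t^\top (C_t P_t^- C_t^\top + R_t)^{-1},\\
P_t &= (I - K_t C_t) P_t^-, & \widehat x_t &= (I - K_t C_t) A_t \widehat x_{t-1} + K_t y_t .
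\end{align*}
The tokens are $z_0 = (\widehat x_0, P_0)$ and $z_t = (A_t, C_t, Q_t, R_t, y_t)$ for $t \ge 1$, and they range over compact sets. Our upper bound uses only the following property of the filter.

\begin{fact}[S\"arkk\"a and Garc\'ia-Fern\'andez \cite{sarkka}] \label{fact:scan}
Let $k = 3n^2 + 2n$. There are a closed set $\mathcal S \subset \R^k$ with a continuous associative product, and a continuous map $a$ from tokens to $\mathcal S$, such that $\widehat x_t$ is a fixed block of coordinates of $a(z_0) a(z_1) \cdots a(z_t)$.
\end{fact}

The elements of $\mathcal S$ are the tuples $(F,b,G,\eta,J)$ with $G, J \succeq 0$. Such a tuple stands for the kernel $\mathcal N(x'; Fx + b, G) \exp(\eta^\top x - x^\top J x/2)$, and the product is composition of kernels up to a constant factor.

\subsection{Transformers and Additive Networks}

A \textit{softmax Transformer} with $L$ layers, $H$ heads and embedding dimension $d$ computes states $h_t^\ell \in \R^d$. An MLP maps $(z_t, t)$ to $h_t^0$. In layer $\ell$, each head has matrices $U, V$ and outputs
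$$\frac{\sum_{j \le t} \exp\big((h_t^{\ell-1})^\top U h_j^{\ell-1}\big)\, V h_j^{\ell-1}}{\sum_{j \le t} \exp\big((h_t^{\ell-1})^\top U h_j^{\ell-1}\big)} .$$
An MLP then maps $h_t^{\ell-1}$ and the outputs of the heads to $h_t^\ell$. The output at time $t$ is a linear function of $h_t^L$. Each MLP is a ReLU network whose hidden size is unrestricted.

We prove our lower bounds for a larger class. An \textit{additive network} of depth $L \ge 1$ and width $D \ge 1$ computes
\begin{equation} \label{eq:additive}
h_t^0 = f_{0,t}(z_t), \qquad h_t^\ell = f_{\ell,t}\Big(h_t^{\ell-1},\ \sum_{j \le t} \phi_{\ell,t,j}(h_t^{\ell-1}, h_j^{\ell-1})\Big),
\end{equation}
and outputs $h_t^L$. The \textit{messages} $\phi_{\ell,t,j}$ take values in $\R^D$. The states may have any dimension, and the maps need only be continuous on their domains. A softmax Transformer is an additive network of width $H(d+1)$, since each head sums a numerator and a denominator. The maps may depend on $t$ and $j$, so the class includes absolute, relative and rotary positional encodings, as well as linear attention and causal convolutions. A diagonal recurrence $s_t = \exp(\lambda_t) \odot s_{t-1} + b_t$ with input-dependent $\lambda_t$ and $b_t$ takes two additive layers, the first of which sums the $\lambda_j$.

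We say that a given depth and width \textit{represent} a filter up to time $T$ if, for every $\varepsilon > 0$, some network of that size has error at most $\varepsilon$ on all inputs and at all times $t \le T$. When the system matrices are fixed in advance, $\widehat x_t$ is a known linear function of $\widehat x_0$ and the observations, and one additive layer of width $n$ computes it.

\subsection{The Ackermann Function}

For positive integers $v$, let $\Ack_1(v) = 2v$, and let $\Ack_{r+1}(v)$ be the result of applying $\Ack_r$ to $1$ a total of $v$ times. Thus $\Ack_2(v) = 2^v$, and $\Ack_3(v)$ is a tower of $v$ twos. These numbers are nondecreasing in $r$ and $v$. We set
$$\alpha(T) = \min\{r \ge 1 : \Ack_r(3) \ge T\}.$$
The identity $\Ack_{r+1}(v+1) = \Ack_r(\Ack_{r+1}(v))$ gives
\begin{equation} \label{eq:ack}
\Ack_r(v+1) \ge 2\,\Ack_r(v) \quad (r \ge 2), \qquad \Ack_r(v+1) \le \Ack_{r+1}(v) \quad (v \ge 3).
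\end{equation}

\section{Indistinguishable Inputs via the Borsuk--Ulam Theorem}

Our aim is to divide the input into blocks, each with two versions, so that the first $\ell$ layers cannot detect the version of a block from outside it. The messages that many such blocks send in layer $\ell+1$ simply add. We will make the changes in these messages cancel, which merges the blocks into one that is undetectable for $\ell+1$ layers. The cancellation conditions depend on one another, so we solve them simultaneously.

Let $\mathcal P = S^{m_1} \times \dots \times S^{m_k}$ be a product of unit spheres. A sign vector $\sigma \in \{\pm 1\}^k$ acts on $\mathcal P$ factor by factor, and we write $\iota_j$ for the map that negates only the $j$-th factor. For $I \subseteq \{1, \dots, k\}$ let $\chi_I(\sigma) = \prod_{j \in I} \sigma_j$.

\begin{fact}[\cite{fadell}; see also \cite{ramos, chan}] \label{fact:bu}
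Let $f_1, \dots, f_N : \mathcal P \to \R$ be continuous, with $f_i(\sigma \bxi) = \chi_{I_i}(\sigma) f_i(\bxi)$. If $\prod_i \sum_{j \in I_i} t_j$ is nonzero in $\mathbb F_2[t_1, \dots, t_k]/(t_1^{m_1+1}, \dots, t_k^{m_k+1})$, then the $f_i$ have a common zero.
\end{fact}

Indeed, the $f_i$ form a section of a sum of line bundles over $\prod_j \R P^{m_j}$, and the product in Fact \ref{fact:bu} is the top Stiefel--Whitney class of that sum.

\begin{lemma} \label{lem:bu}
Let $F_j : \mathcal P \to \R^{N_j}$ be continuous for $j = 1, \dots, k$, and suppose that $m_j \ge 2^{j-1}(N_1 + \dots + N_j)$ for all $j$. Then there is a point $\bxi \in \mathcal P$ such that $F_j(\bxi) = F_j(\iota_j \bxi)$ for all $j$.
\end{lemma}

\begin{proof}
Set $F_{j,I}(\bxi) = 2^{-k} \sum_\sigma \chi_I(\sigma) F_j(\sigma \bxi)$. Then $F_{j,I}(\sigma\bxi) = \chi_I(\sigma) F_{j,I}(\bxi)$, and
$$F_j(\bxi) - F_j(\iota_j \bxi) = 2 \sum_{I \ni j} F_{j,I}(\bxi).$$
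We apply Fact \ref{fact:bu} to the coordinates of all $F_{j,I}$ with $j \in I$. The number $c_i$ of these scalar functions with $\max I = i$ is at most $2^{i-1}(N_1 + \dots + N_i) \le m_i$. In the lexicographic order with $t_k > \dots > t_1$, the product of the linear forms has leading monomial $\prod_i t_i^{c_i}$. This monomial survives in the quotient, so there is a common zero.
\end{proof}

We call a continuous function $\theta : \R \times S^m \to \R$
\begin{itemize}
\item \textit{active} if $\theta(s,\xi)$ is odd in $s$ and odd in $\xi$;
\item \textit{passive} if $\theta(s,\xi)$ is even in $s$, and is either odd in $\xi$ or even in $\xi$.
\end{itemize}
A \textit{switching tree} of height $L$ is a finite rooted tree with all leaves at depth $L$, in which the children of each node are ordered from earliest to latest. Leaves have level $0$ and the root has level $L$. Each internal node $\nu$ carries a dimension $m_\nu$. Each child $c$ of $\nu$ is marked active or passive, and carries a function $\theta_c : \R \times S^{m_\nu} \to \R$ of that kind.

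Number the nodes $1, 2, \dots$ in the order in which they are first reached by a depth-first search that visits the \textit{latest} child first. We call this number the rank $i(\nu)$. Every leaf later than the subtree of $\nu$ has smaller rank than $\nu$. The tree is \textit{$w$-wide} if $m_\nu \ge w\, 8^{i(\nu)}$ for every internal node $\nu$.

An \textit{encoding} of length $J$ assigns to each leaf $c$ a word $W_c(s)$ of $J$ tokens, depending continuously on $s \in \R$. Given a tuple $\bxi = (\xi^\nu)$ with $\xi^\nu \in S^{m_\nu}$, we extend the encoding to a node $\nu$ with children $c_1, \dots, c_r$ by concatenation:
$$W_\nu(s) = W_{c_1}\big(\theta_{c_1}(s, \xi^\nu)\big) \cdots W_{c_r}\big(\theta_{c_r}(s, \xi^\nu)\big).$$
We write $W(s)$ for the word of the root.

\begin{theorem} \label{thm:blind}
Fix an additive network of depth $L$ and width $D$, and a $DJ$-wide switching tree of height $L$ with an encoding of length $J$. For every word $u$, token $z$ and $s \in \R$, there is a tuple $\bxi$ such that the network has the same output at the last position of $u\, W(s)\, z$ and of $u\, W(-s)\, z$.
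\end{theorem}

\begin{proof}
Each node occupies an interval of positions which does not depend on $\bxi$. Given $\bxi$, assign the argument $s$ to the root, and the argument $s_c = \theta_c(s_\nu, \xi^\nu)$ to each child $c$ of a node $\nu$. An \textit{$\ell$-hybrid} for $\bxi$ is an input obtained by choosing a sign $\tau_\nu$ for each node $\nu$ of level $\ell$, and placing the words $W_\nu(\tau_\nu s_\nu)$ in order between $u$ and $z$. The two inputs in the theorem are the $L$-hybrids. The parity conditions have two consequences for a node $\nu$ of level $\ell \ge 1$.
\begin{enumerate}
\item[(i)] Every $\ell$-hybrid is an $(\ell-1)$-hybrid, in which the active children of $\nu$ have sign $\tau_\nu$ and the passive children have sign $+$.
\item[(ii)] Negating $\xi^\nu$ changes none of the maps $W_c(\cdot)$ of level $\ell - 1$. Among the arguments of that level it changes only those of the children of $\nu$. It negates the arguments of the active children, and it preserves or negates those of the passive children.
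\end{enumerate}

We first choose $\bxi$. For $\nu$ of level $\ell \ge 1$ and a sign $\rho$, let $Z_{\nu,\rho}(\bxi)$ be the $(\ell-1)$-hybrid in which the nodes later than the interval of $\nu$ have sign $\rho$ and all other nodes have sign $+$. Let $\mathcal A_\nu$ be the set of positions occupied by the active children of $\nu$. Define $F_\nu(\bxi)$ to be the list, over both signs $\rho$ and all positions $t$ later than the interval of $\nu$, of the vectors
\begin{equation} \label{eq:message}
\sum_{j \in \mathcal A_\nu} \phi_{\ell,t,j}(h_t^{\ell-1}, h_j^{\ell-1})
\end{equation}
computed on the input $Z_{\nu,\rho}(\bxi)$. This is a continuous function of $\bxi$. If $\nu$ has rank $i$, there are at most $J(i-1)+1 \le Ji$ later positions, so $F_\nu$ has at most $2DJi$ coordinates. Order the internal nodes by rank. Since $2^{i-1} \cdot i \cdot 2DJi \le DJ\, 8^i \le m_\nu$, Lemma \ref{lem:bu} gives a tuple with
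\begin{equation} \label{eq:cancel}
F_\nu(\bxi) = F_\nu(\iota_\nu \bxi) \qquad \text{for every internal node } \nu .
\end{equation}
We fix this tuple, and from now on all hybrids are hybrids for $\bxi$.

We prove the following claim by induction on $\ell$: \textit{on $\ell$-hybrids, the state $h_t^\ell$ depends only on the sign of the level-$\ell$ node containing $t$, and it is constant if $t$ belongs to $u$ or $z$.} For $\ell = 0$ this holds because $h_t^0$ depends only on the token at $t$. For positions in $u$ it holds by causality.

Assume the claim for $\ell - 1$. Let $\nu$ have level $\ell$, and let $t$ be later than its interval. Consider an $(\ell-1)$-hybrid in which all active children of $\nu$ have sign $\tau$, and the level-$(\ell-1)$ node containing $t$, if there is one, has sign $\rho$. By the inductive hypothesis, the sum (\ref{eq:message}) depends only on $\tau$ and $\rho$; call it $M_{\nu,t}(\tau, \rho)$. The $(t,\rho)$ entry of $F_\nu(\bxi)$ is $M_{\nu,t}(+,\rho)$. By (ii), the input $Z_{\nu,\rho}(\iota_\nu \bxi)$ is an $(\ell-1)$-hybrid for $\bxi$ in which the active children of $\nu$ have sign $-$ and the later nodes have sign $\rho$. Hence the same entry of $F_\nu(\iota_\nu \bxi)$ is $M_{\nu,t}(-,\rho)$, and (\ref{eq:cancel}) gives
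\begin{equation} \label{eq:equal}
M_{\nu,t}(+,\rho) = M_{\nu,t}(-,\rho).
\end{equation}

Now take an $\ell$-hybrid and a position $t$ in the level-$\ell$ node $\mu$. By (i) and the inductive hypothesis, $\tau_\mu$ determines the sign $\rho$, the state $h_t^{\ell-1}$, and the messages that $t$ receives from $u$ and from within $\mu$. Let $\nu$ be an earlier node of level $\ell$. Its passive children have sign $+$, so $\tau_\mu$ also determines their messages to $t$. Its active children contribute $M_{\nu,t}(\tau_\nu, \rho)$, which is independent of $\tau_\nu$ by (\ref{eq:equal}). Thus $\tau_\mu$ determines both arguments of $f_{\ell,t}$ in (\ref{eq:additive}). At the last position the same reasoning applies with no node $\mu$, and shows that the state is constant. This proves the claim, and the case $\ell = L$ is the theorem.
\end{proof}

We build switching trees from matrix identities. A \textit{splitting} of a matrix $X$ over $S^m$ is an identity
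\begin{equation} \label{eq:split}
e^{sX} = e^{\theta_r(s,\xi) X_r} \cdots e^{\theta_1(s,\xi) X_1} \qquad (s \in \R,\ \xi \in S^m),
\end{equation}
in which each $\theta_c$ is active or passive.

\begin{lemma} \label{lem:tree}
Let $\mathcal X$ be a set of matrices. Suppose that for every $m \ge 1$, each $X \in \mathcal X$ has a splitting over $S^m$ with at most $64m$ factors and with all $X_c \in \mathcal X$. Then for every $X \in \mathcal X$ and all $L, w \ge 1$, these splittings yield a $w$-wide switching tree of height $L$ with the following property. It has $N < \Ack_{2L+1}(w+5)$ leaves, labelled in time order by matrices $Y_1, \dots, Y_N \in \mathcal X$, and for every root argument $s$ and every $\bxi$, the arguments $s_1, \dots, s_N$ of the leaves satisfy
\begin{equation} \label{eq:leaves}
e^{s_N Y_N} \cdots e^{s_1 Y_1} = e^{sX}.
\end{equation}
\end{lemma}

\begin{proof}
Label the root by $X$ and grow the tree during the depth-first search. When the search reaches a node $\nu$ of positive level, its rank $i$ is known. Set $m_\nu = w\, 8^i$, and give $\nu$ one child for each factor in the splitting of its label over $S^{m_\nu}$. Equation (\ref{eq:leaves}) follows by induction on the level.

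To bound the size, keep a counter $x$ equal to $w+5$ plus the number of nodes visited. A node reached with counter $x \ge 6$ has rank $i = x - w - 4$, so it has at most $64 w\, 8^i \le 8^x$ children. We claim that searching a subtree of level $\ell$ raises the counter from $x$ to at most $\Ack_{2\ell+1}(x)$. For $\ell = 0$ this says $x + 1 \le 2x$. For $\ell \ge 1$ put $r = 2\ell - 1$. After the visit to the top node the counter is $x + 1 \le \Ack_{r+1}(x)$, and each child raises it by at most one application of $\Ack_r$. The final value is therefore at most
$$\Ack_{r+1}(x + 8^x) \le \Ack_{r+1}(\Ack_{r+2}(x-1)) = \Ack_{r+2}(x),$$
where we used $x + 8^x \le \Ack_3(x-1)$ for $x \ge 6$. Applying the claim to the root gives the bound on $N$.
\end{proof}

\section{Prefix Products via Softmax Self-Attention}

We now show that Ackermann growth cannot be removed from the preceding argument.

\begin{theorem} \label{thm:prefix}
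Let $\mathcal S \subset \R^k$ be closed, with a continuous associative product, and let $a$ be a continuous map from a compact set of tokens to $\mathcal S$. For every $T \ge 1$ and $\varepsilon > 0$, there is a softmax Transformer with $8\alpha(T) + 4$ layers whose output at each time $t \le T$ is within $\varepsilon$ of $a(z_0) \cdots a(z_t)$. Its embedding dimension and number of heads are bounded by a fixed polynomial in $k$.
\end{theorem}

The proof passes through a circuit model. A \textit{causal circuit} has inputs $a_1, \dots, a_N$, with $a_t$ located at position $t$. It runs in rounds, and it has \textit{load} $u$ if each position offers $u$ processors in each round. A gate multiplies a list of $m \ge 1$ arguments, each of which is an input or an output of the preceding round. It needs exclusive use of $m$ processors, none of them earlier than any of its arguments. Its output is located at its last processor. The circuit \textit{computes prefixes} if, for every $t$, its last round has an output $a_1 \cdots a_t$ located at $t$. Deleting all gates located after some position leaves a circuit for fewer inputs. We use the convention $\Ack_0(v) = v$.

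\begin{lemma} \label{lem:circuit}
For all $r \ge 0$ and $v \ge 1$, there is a causal circuit with $2r+1$ rounds and load $48v$ that computes prefixes of $48\, \Ack_r(v)$ inputs.
\end{lemma}

\begin{proof}
Load $u$ always suffices for $u$ inputs, because position $t$ can multiply $a_1, \dots, a_t$ with its own processors in the last round. This settles $r = 0$. Assume the lemma for $r$, and put $R = 2r+1$ and $s = v+3$. Define
$$u_1 = 6, \qquad u_{j+1} = k_j u_j, \qquad k_1 = 2, \quad k_2 = 4, \quad k_j = 16\, \Ack_r(u_j/48) \ \text{ for } j \ge 3.$$
For each $j$ there is a circuit $\mathcal C_j$ with $R$ rounds and load $u_j$ that computes prefixes of $3k_j$ inputs. For $j \le 2$ it is the direct circuit, and for $j \ge 3$ it comes from the inductive hypothesis. Since $u_3 = 48$ and $u_{j+1}/48 \ge 16\, \Ack_r(u_j/48)$ for $j \ge 3$, we have $u_s \ge 48\, \Ack_{r+1}(v)$.

Let $B_j = R u_j$. It suffices to handle $B_s$ inputs in $R+2$ rounds. We append dummy inputs as needed and delete the extra gates afterwards. For each $j < s$, divide the positions into consecutive \textit{$j$-blocks} of length $B_j$.

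In the first round, we compute the product of each $j$-block, using one processor from each position of the next $j$-block. We keep this product in place during the next $R$ rounds by gates with one argument.

In those $R$ rounds, for each multiple $c \ge 0$ of $B_{j+1}$, we run $\mathcal C_j$ on the products of the $3k_j$ consecutive $j$-blocks that follow position $c$. To place its processors, cut the $j$-block with index $i+2$ into $R$ stretches of length $u_j$. The $u_j$ processors that $\mathcal C_j$ attaches to block $i$ in its round $\rho$ go into the $\rho$-th stretch, one per position. Later rounds use later stretches, so no processor precedes an argument of its gate. Each block takes part in at most three runs. Together with the stored products, this uses at most four processors per position for each $j$.

For a position $1 \le t \le B_s$, set $c_j = B_j \max(\lfloor t/B_j \rfloor - 2, 0)$. Then
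$$0 = c_s \le \dots \le c_1 < t, \qquad t - c_j < 3B_j .$$
A nonempty interval $(c_{j+1}, c_j]$ starts after a multiple of $B_{j+1}$ and consists of fewer than $3k_j$ of the $j$-blocks. Its product is therefore an output of one of the runs, located no later than $c_j + 2B_j \le t$. The interval $(c_1, t]$ has fewer than $18R$ inputs. Position $t$ multiplies these during the same $R$ rounds, absorbing up to $18$ per round into a running product with $19$ of its own processors. In the last round, position $t$ multiplies its at most $s$ pieces. The load is at most $4(s-1) + 19 \le 48v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prefix}]
We simulate the circuit of Lemma \ref{lem:circuit} with $v = 3$ and $r = \alpha(T)$ on the inputs $a(z_1), \dots, a(z_T)$, using four layers per round. An additional head with uniform weights delivers $a(z_0)/(t+1)$ to position $t$, and the last MLP multiplies by $a(z_0)$. Each position stores its index, its input, $a(z_0)$, and its outputs from the preceding round. For now we allow each MLP to be any continuous map; in particular it may use constants that depend on the position.

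By the Tietze theorem, each $m$-fold product extends continuously to $\R^{km}$. The circuit is then a composition of continuous maps, so it suffices to approximate every gate uniformly on a large cube, to any desired accuracy.

\textit{Routing.} Suppose that each position $j \ge 1$ holds a value $v_j$ and an address $p_j \in \R$. Both depend continuously on the input, and $p_j$ is an integer whenever $v_j \ne 0$. Suppose that position $t$ listens to a fixed integer address $b_t$. Then one head approximates
\begin{equation} \label{eq:route}
\sum_{1 \le j \le t,\ p_j = b_t} v_j
\end{equation}
uniformly. To see this, we use a quadratic embedding as in \cite{goel}. The key $(1, p_j, p_j^2)$ and the query $\beta(-b_t^2, 2b_t, -1)$ give the score $-\beta (p_j - b_t)^2$. Let position $j \ge 1$ supply the vector $(v_j, 0)$, and let position $0$ have key $0$ and supply $(0,1)$. Dividing the first part of the head's output by its last coordinate gives $\sum_{1 \le j \le t} e^{-\beta(p_j - b_t)^2} v_j$, which is within $e^{-\beta} \sum_j \|v_j\|$ of (\ref{eq:route}). A position may have several sending and receiving registers; we use one head for each pair. We treat routing as exact until the end of the proof.

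\textit{One gate.} Consider a gate with $m$ arguments. Its first $\lceil m/2 \rceil$ processors are \textit{holders}, each responsible for at most two arguments. Each of its last $\lceil m/2 \rceil$ processors hosts $5k$ \textit{workers}. We number the workers $1, \dots, Q$ in time order. No holder is later than a worker, and $Q > 2km$. All stored values, gates and workers are given distinct addresses.

In the first layer the holders fetch the arguments. After an affine rescaling, the arguments form a vector $\zeta \in [0,1]^{km}$, and the gate must output $f(\zeta)$ for a continuous $f : \R^{km} \to \R^k$. Fix a large integer $\Lambda$ and let $\Gamma = \Lambda + 2$. For each coordinate $i$, the weights
$$\pi_i(x) = \max(0,\ 1 - |\Lambda Q \zeta_i - x|), \qquad x \in \mathbb Z,$$
sum to one and are supported on $x_i = \lfloor \Lambda Q \zeta_i \rfloor$ and $x_i + 1$. For $0 \le q \le Q$ define the continuous function
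$$c_q = \sum_{i=1}^{km} \Gamma^i \sum_x \pi_i(x) \left\lfloor \frac{x+q}{Q} \right\rfloor .$$
Its increments are
$$\delta_q = c_q - c_{q-1} = \sum_{i=1}^{km} \Gamma^i \sum_{x \equiv -q \ (\mathrm{mod}\ Q)} \pi_i(x).$$
Each coordinate contributes to at most two increments. Since $Q > 2km$, some $\delta_q$ is zero.

In the second layer, for each integer $x$, the holder of $\zeta_i$ sends $\Gamma^i \pi_i(x)$ to the worker $q \equiv -x \pmod Q$. Three registers per coordinate suffice, one for each residue of $x$ modulo $3$. Within a residue class, the functions $\zeta_i \mapsto \pi_i(x)$ have disjoint closed supports, so the address can be interpolated continuously across the gaps, where the value is zero. Worker $q$ receives $\delta_q$. The holders also send their terms of $c_0$ to the address of the gate, to which all its workers listen.

In the third layer each worker sends $\delta_q$ to the address of the gate. Because of the causal mask, worker $q$ receives the sum over the workers at its own and earlier positions. It subtracts the increments of the later workers at its own position and adds $c_0$. It now knows $c_q$.

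A worker with a small increment can decode $\zeta$ approximately. Put $d_i = \lfloor (x_i + q)/Q \rfloor$. Then $d_i \in \{0, \dots, \Lambda+1\}$ and $|d_i - \Lambda \zeta_i| \le 1$. For both $x = x_i$ and $x = x_i + 1$ we have
$$\left\lfloor \frac{x+q-1}{Q} \right\rfloor \le d_i \le \left\lfloor \frac{x+q}{Q} \right\rfloor .$$
Hence the integer $N(d) = \sum_i \Gamma^i d_i$ lies in $[c_{q-1}, c_q]$. Distinct digit strings give distinct integers, so there is a continuous $\Phi : \R \to \R^k$ equal to $f(d/\Lambda)$ on $[N(d), N(d) + 1/2]$ for every digit string $d$. Whenever $\delta_q < 1/2$, the vector $\Phi(c_q)$ is thus the value of $f$ at a point within $1/\Lambda$ of $\zeta$ in each coordinate.

In the fourth layer, worker $q$ sends $(\omega_q \Phi(c_q), \omega_q)$ to the last processor, where $\omega_q = \max(0, 1 - 2\delta_q)$. That processor outputs $\sum_q \omega_q \Phi(c_q) / \sum_q \omega_q$. The denominator is at least one, and only workers with $\delta_q < 1/2$ contribute. By uniform continuity of $f$ on $[0,2]^{km}$, the output converges to $f(\zeta)$ uniformly as $\Lambda \to \infty$.

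\textit{Size and accuracy.} All gates of a round run in parallel. The load is $144$, so each position uses $O(k)$ registers of dimension $O(k)$. This requires $O(k^2)$ heads and embedding dimension $O(k^3)$.

It remains to replace exact routing by finite values of $\beta$, and continuous maps by ReLU networks. The exact states at each layer depend continuously on the input, so they range over a compact set. Extend the exact positionwise maps continuously to the whole space, and work backwards from the last layer. Given an error tolerance for a layer, choose $\beta$ and then a ReLU approximation of its MLP so that the error on exact incoming states is at most half the tolerance. The resulting layer is continuous, so it meets the full tolerance on all incoming states sufficiently close to exact ones. This sets the tolerance for the preceding layer. Finally, approximate the input MLP to the tolerance that remains.
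\end{proof}

\section{Filtering}

Our main question is:
\begin{center}
\textit{How many layers does a Transformer need to run the Kalman Filter for $T$ steps?}
\end{center}
We prove lower bounds for two models, both of which observe the entire state at every step.

In the \textit{random-walk model}, $n = 1$ and $A_t = C_t = Q_t = 1$. The prior is $\mathcal N(0,1)$. Only the observation $y_t \in [-1,1]$ and the sensor variance $R_t \in [1,2]$ vary.

In the \textit{rotation model} with gain $\kappa \in (0,1)$, we take $n = 3$, $A_t \in SO(3)$, $C_t = R_t = I$, $Q_t = \frac{\kappa^2}{1-\kappa} I$ and $P_0 = \kappa I$. The prior mean $\widehat x_0$ is a unit vector, and the observations lie in a ball centered at zero. One checks that $P_t = K_t = \kappa I$ for all $t \ge 1$, so the filter is
\begin{equation} \label{eq:rotfilter}
\widehat x_t = (1-\kappa) A_t \widehat x_{t-1} + \kappa y_t .
\end{equation}
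This describes the tracking of a slowly drifting vector from a rotating vehicle, with $A_t$ supplied by a gyroscope.

\begin{theorem} \label{thm:main}
For $L, D \ge 1$, let $T_0 = \Ack_{2L+1}(3D+7)$.
\begin{enumerate}
\item[(a)] For all compact sets of tokens and all $T \ge 1$, softmax Transformers with $8\alpha(T)+4$ layers represent the Kalman Filter up to time $T$. The embedding dimension and the number of heads are bounded by a fixed polynomial in $n$.
\item[(b)] In the rotation model, fix any observations with $\|y_t\| \le Y$. For every additive network of depth $L$ and width $D$, there are rotations and a time $t \le T_0$ at which its error is at least $(1-\kappa)^{T_0} - \kappa T_0 Y$.
\item[(c)] In the random-walk model, there is an $\varepsilon_0 > 0$, depending only on $L$ and $D$, such that every additive network of depth $L$ and width $D$ has error at least $\varepsilon_0$ on some input at some time $t \le T_0$.
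\end{enumerate}
Consequently, fix $H$ and $d$ at least as large as (a) requires. In either model, the least depth $L(T)$ at which softmax Transformers represent the Kalman Filter up to time $T$ satisfies
$$\frac{\alpha(T) - 3H(d+1) - 5}{2} \le L(T) \le 8\alpha(T) + 4 .$$
\end{theorem}

As $\kappa \to 0$, the bound in (b) tends to $1$, and so does $\|\widehat x_t\|$ for $t \le T_0$. In this limit no network of the given size improves on the estimate zero in the worst case. The filter in (c) forgets its past quickly, so $\varepsilon_0$ is small. Part (c) shows that even there, the size cannot be independent of the accuracy, as it is in \cite{goel}.

\begin{proof}
Part (a) follows from Fact \ref{fact:scan} and Theorem \ref{thm:prefix}.

\textit{Part (b).} Choose a right-handed orthonormal basis $b_1, b_2, b_3$ with $b_1 = \widehat x_0$, and define $\Omega_i x = b_i \times x$. If $(i,j,k)$ is a cyclic permutation of $(1,2,3)$, a quarter turn about $b_i$ takes $b_j$ to $b_k$, so
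$$e^{\pm \frac{\pi}{2} \Omega_i}\, \Omega_j\, e^{\mp \frac{\pi}{2} \Omega_i} = \pm \Omega_k .$$
For $\xi = (\xi_0, \dots, \xi_m) \in S^m$, let $\delta = 1/(2\sqrt{m+1})$ and $\psi(x) = \operatorname{sign}(x) \max(|x| - \delta, 0)$, and define
$$\gamma_p(\xi) = \frac{\psi(\xi_p)}{\sum_q |\psi(\xi_q)|}, \qquad \beta_p(\xi) = \frac{\pi}{2} \cdot \frac{\xi_p}{\max(|\xi_p|, \delta)} .$$
Some coordinate of $\xi$ has absolute value at least $2\delta$, so these functions are continuous. They are odd, and $\sum_p |\gamma_p| = 1$. Whenever $\gamma_p \ne 0$ we have $\beta_p = \frac{\pi}{2} \operatorname{sign}(\gamma_p)$. Therefore
$$\prod_{p=0}^m \Big( e^{\beta_p \Omega_i}\, e^{s \gamma_p \Omega_j}\, e^{-\beta_p \Omega_i} \Big) = \prod_{p=0}^m e^{s |\gamma_p| \Omega_k} = e^{s \Omega_k}.$$
The functions $s\gamma_p$ are active and the functions $\pm\beta_p$ are passive. This is a splitting of $\Omega_k$ with $3(m+1)$ factors.

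Apply Lemma \ref{lem:tree} with $X = \Omega_3$ and $w = 3D$. By (\ref{eq:ack}), the number $N$ of leaves satisfies $3N + 1 \le T_0$. Encode the $t$-th leaf by one token, with $A_t = e^{s_t Y_t}$ and the prescribed observation $y_t$. Let the final token have $A_{N+1} = I$. Theorem \ref{thm:blind}, with $u = z_0$ and $s = \pi/2$, gives two inputs on which the network has the same output at time $N+1$. By (\ref{eq:leaves}), these inputs satisfy
$$A_{N+1} \cdots A_1 \widehat x_0 = e^{\pm \frac{\pi}{2} \Omega_3} b_1 = \pm b_2 .$$
By (\ref{eq:rotfilter}), the two estimates are within $\kappa T_0 Y$ of $\pm (1-\kappa)^{N+1} b_2$. The common output is at least half their distance away from one of them, which proves (b).

\textit{Part (c).} The Riccati recursion acts through $SL_2(\R)$. We can only perturb it slightly, so we need splittings whose functions all vanish at $s = 0$. Let
$$X_+ = \begin{bmatrix} 0 & 1 \\ 0 & 0 \end{bmatrix}, \qquad X_- = \begin{bmatrix} 0 & 0 \\ 1 & 0 \end{bmatrix}, \qquad X_0 = \frac12 \begin{bmatrix} 1 & 0 \\ 0 & -1 \end{bmatrix}.$$
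Since $e^{bX_0} X_\pm e^{-bX_0} = e^{\pm b} X_\pm$, we have
\begin{equation} \label{eq:sinh}
e^{bX_0}\, e^{aX_\pm}\, e^{-2bX_0}\, e^{-aX_\pm}\, e^{bX_0} = e^{\pm 2a \sinh(b) X_\pm}.
\end{equation}
Let $g(s)$ be continuous and odd. For $\xi \in S^m$ put
$$b_p = \sqrt{|g(s)|}\, \xi_p, \qquad a_p = \pm \frac{g(s)\, \xi_p}{2 \sum_q \xi_q \sinh(b_q)},$$
with $a_p = 0$ when $g(s) = 0$. The sum in the denominator is at least $\sqrt{|g(s)|}$, so $|a_p| \le \sqrt{|g(s)|}/2$ and $a_p$ is continuous. The $a_p$ are active and the $b_p$ are passive. The product of (\ref{eq:sinh}) over the pairs $(a_p, b_p)$ is $e^{g(s) X_\pm}$. If $g$ is any continuous function with $g(0) = 0$, we treat its odd part in this way, and its even part supplies one more passive factor. The case $g(s) = s$ gives splittings of $X_\pm$.

For $X_0$, let $\lambda = e^{s/2}$, $\eta = \sqrt{|\lambda - 1|}$ and $\mu = \operatorname{sign}(s)\, \eta$, so that $1 + \mu\eta = \lambda$. Direct multiplication gives
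$$e^{sX_0} = e^{\mu X_+}\, e^{\eta X_-}\, e^{-(\mu/\lambda) X_+}\, e^{-\lambda \eta X_-}.$$
Each of the four coefficients is continuous in $s$ and vanishes at zero, so each factor can be expanded as above. All three splittings have at most $20m + 24$ factors, and all their functions vanish at $s = 0$. Apply Lemma \ref{lem:tree} with $X = X_+$ and $w = 3D$. The resulting tree depends only on $L$ and $D$, and again $3N + 1 \le T_0$.

We now encode the leaves by sensor variances. The Riccati recursion reads
$$P_t = \frac{P_{t-1} + 1}{R_t^{-1}(P_{t-1} + 1) + 1},$$
which is the M\"obius action of $M(1/R_t)$, where
$$M(r) = \begin{bmatrix} 1 & 1 \\ r & r+1 \end{bmatrix} \in SL_2(\R).$$
Let $\bar M = M(3/4)$ and $G = \bar M^3$, and consider the map $(r_1, r_2, r_3) \mapsto M(r_3) M(r_2) M(r_1)$. We have $M'(r) = X_- M(r)$. Hence the partial derivatives at $(3/4, 3/4, 3/4)$, multiplied on the right by $G^{-1}$, are $\bar M^i X_- \bar M^{-i}$ for $i = 0,1,2$. These are nonzero nilpotent matrices with kernels spanned by $(0,1)$, $(4,7)$ and $(44,61)$. A nilpotent matrix with kernel spanned by $(x,y)$ is a multiple of $\left[\begin{smallmatrix} xy & -x^2 \\ y^2 & -xy \end{smallmatrix}\right]$, so three with distinct kernels are linearly independent. By the inverse function theorem, every element of $SL_2(\R)$ near $G$ is produced by three variances in $[1,2]$, which depend continuously on that element.

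There is thus a $\theta_0 > 0$, depending only on the tree, with the following property. For $1 \le i \le N$ and $|\theta| \le \theta_0$, the matrix $G^i e^{\theta Y_i} G^{-(i-1)}$ is produced by three such variances. We encode the $i$-th leaf by these variances and zero observations, clipping its argument to $[-\theta_0, \theta_0]$. The leaf arguments are continuous in $(s, \bxi)$ and vanish at $s = 0$. By compactness there is an $s_0 \in (0,1)$, depending only on the tree, such that no clipping occurs in $W(\pm s_0)$ for any $\bxi$. The powers of $G$ telescope, and by (\ref{eq:leaves}) the matrix product of $W(\pm s_0)$ is $G^N e^{\pm s_0 X_+}$. Since $P_0 = 1$, the resulting variances $P_{3N} = P^\pm$ are the images of $1 \pm s_0$ under $G^N$. They are distinct, and they depend on neither $\bxi$ nor the network.

Let the final token have variance $1$ and observation $1$. All earlier estimates are zero, so $\widehat x_{3N+1} = (P^\pm + 1)/(P^\pm + 2)$. Let $\varepsilon_0$ be half the distance between these two numbers. Theorem \ref{thm:blind}, with $J = 3$ and $s = s_0$, shows that the network errs by at least $\varepsilon_0$ on one of the two inputs.

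\textit{The depth bound.} Suppose that depth $L$ and width $D = H(d+1)$ represent either filter up to time $T$. By (b) with zero observations, or by (c), we have $T < T_0$. By (\ref{eq:ack}), $T_0 \le \Ack_{2L+3D+5}(3)$. Hence $\alpha(T) \le 2L + 3D + 5$.
\end{proof}

Both lower bounds use a group that is not solvable, which allows the splitting to be repeated at every level. For noise-free systems this is the only obstruction. Let $\g$ be a Lie algebra of real $n \times n$ matrices, with derived series $\g^{(0)} = \g$ and $\g^{(\ell+1)} = [\g^{(\ell)}, \g^{(\ell)}]$. The \textit{tracking problem} for $\g$ has tokens $x_0 \in \R^n$ and $U_1, U_2, \ldots \in \g$, all of norm at most one. Its target is $x_t = e^{U_t} \cdots e^{U_1} x_0$, which is the Kalman estimate when $A_t = e^{U_t}$ and $P_0 = Q_t = 0$.

\begin{theorem} \label{thm:lie}
Let $L \ge 1$. If $\g^{(L)} = 0$, then softmax Transformers with $L$ layers, one head and embedding dimension $O(n^2)$ represent the tracking problem up to every time $T$. If $\g^{(L)} \ne 0$, then there is a $c > 0$ with the following property: for each $D$ there is a $T$ such that every additive network of depth $L$ and width $D$ has error at least $c$ on some input at time $T$.
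\end{theorem}

\begin{proof}
Suppose that $\g^{(L)} \ne 0$. We use approximate splittings. For $\ell \ge 1$, any $X \in \g^{(\ell)}$ is a finite sum $\sum_i [Y_i, Z_i]$ with $Y_i, Z_i \in \g^{(\ell-1)}$ of norm at most one. For $\xi \in S^m$ and an integer $r \ge 1$, let $a_p = s\xi_p/\sqrt r$, which is active, and $b_p = \xi_p/\sqrt r$, which is passive. Since $\sum_p a_p b_p = s/r$,
$$\prod_{i,p} \Big( e^{a_p Y_i} e^{b_p Z_i} e^{-a_p Y_i} e^{-b_p Z_i} \Big) = I + \frac{sX}{r} + O(r^{-3/2}).$$
For fixed $m$, the $r$-th power of this product converges to $e^{sX}$, uniformly over $|s| \le 1$ and $\xi \in S^m$. All the arguments lie in $[-1,1]$.

Grow a $D$-wide tree of height $L$ as in Lemma \ref{lem:tree}, giving each node of level $\ell$ a label in $\g^{(\ell)}$ and a tolerance. When the search reaches an internal node with tolerance $\delta$, set its dimension, and then choose $r$ so that the splitting has error at most $\delta/2$. Give the children a tolerance so small that their errors change the product by at most a further $\delta/2$. This is possible because multiplication is uniformly continuous on bounded sets. Encode a leaf with label $Y$ and argument $\theta$ by the token $\theta Y$, clipping $\theta$ to $[-1,1]$. By induction on the level, for $|s| \le 1$ and every $\bxi$, the matrix product of $W(s)$ is within the root's tolerance of $e^{sX}$, where $X$ is the root's label.

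Choose $X \in \g^{(L)}$ with $e^X \ne e^{-X}$, and a unit vector $x_0$ with $4c := \|(e^X - e^{-X}) x_0\| > 0$. Give the root tolerance $c$, and take the final token to be zero. Theorem \ref{thm:blind} with $s = 1$ gives two inputs with the same output whose targets are at least $2c$ apart.

Now suppose that $\g^{(L)} = 0$. We follow the classical integration of solvable systems by quadratures \cite{wei}, which also underlies the constructions in \cite{liu, heo}. Let $G$ be the simply connected group with Lie algebra $\g$, which acts on $\R^n$, and let $G_\ell$ be the connected subgroup with Lie algebra $\g^{(\ell)}$. Each $G_\ell$ is closed and normal, $G/G_\ell$ is diffeomorphic to a Euclidean space, and $G_\ell/G_{\ell+1}$ is a vector group \cite[Section 3.18]{varadarajan}. Since $G/G_\ell$ is contractible, there is a continuous choice $\sigma(g)$ of representative for the coset $gG_\ell$, with $\sigma(1) = 1$.

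Put $g_t = \exp(U_t) \in G$ and $\Pi_t = g_t \cdots g_1$. Suppose that after $\ell$ layers, position $t$ knows $t$, $U_t$ and $\Pi_t$ modulo $G_\ell$; this holds for $\ell = 0$. It then knows $\Pi_{t-1} = g_t^{-1} \Pi_t$ modulo $G_\ell$, and it can compute
$$\gamma_t = \sigma(\Pi_t)^{-1} g_t\, \sigma(\Pi_{t-1}) \in G_\ell .$$
We have $\Pi_t = \sigma(\Pi_t)\, \gamma_t \cdots \gamma_1$. Modulo $G_{\ell+1}$, the product $\gamma_t \cdots \gamma_1$ is a sum of vectors, which a head with uniform weights computes up to the known factor $t+1$. The same head delivers $x_0$ in separate coordinates. After $L$ layers, position $t$ knows $\Pi_t$ and $x_0$, and hence $x_t$. All the positionwise maps are continuous, so ReLU networks can replace them as in the proof of Theorem \ref{thm:prefix}.
\end{proof}

For example, upper triangular $n \times n$ generators require exactly $\lceil \log_2 n \rceil + 1$ layers. Every additional layer therefore enlarges the class of systems that can be tracked at a fixed width.

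\section{Control}

Our last question is:
\begin{center}
\textit{Can a Transformer of fixed size stabilize every plant that a recursive filter can stabilize?}
\end{center}
A controller need not estimate the state explicitly, and feedback gives it repeated chances to correct its mistakes. Theorem \ref{thm:main} therefore does not settle this question. Theorem \ref{thm:blind} does, because it allows an arbitrary prefix and so can be applied again after every correction.

Fix $\rho > 1$ and a period $p \ge 2$. Consider the noise-free plants
$$x_{t+1} = A_t x_t + B_t u_t, \qquad y_t = C_t x_t,$$
in $\R^3$, where each $A_t$ is $\rho$ times a rotation. We take $C_t = I$ when $t \equiv 0 \pmod p$ and $B_t = I$ when $t \equiv -1 \pmod p$; at other times these matrices are zero. These plants are uniformly observable and controllable over windows of length $2p$. A recursive controller stabilizes all of them. It sets $\widehat x_t = y_t$ at each observation, propagates this estimate through the matrices $A_t$, and applies $u_t = -A_t \widehat x_t$ at the end of the period, which sends the state to zero.

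A network controller reads the token $z_t = (A_t, B_t, C_t, y_t, B_{t-1} u_{t-1})$, with last entry zero at $t = 0$, and outputs $u_t$. It thus sees the whole history, including the inputs that were applied to the plant. Its other outputs are not returned to it.

\begin{theorem} \label{thm:control}
Let $p > \Ack_{2L+1}(3D+7)$. For every additive network of depth $L$ and width $D$, and every $x_0 \ne 0$, there is a sequence of rotations for which the closed-loop states satisfy
$$\|x_{kp}\| \ge \rho^{kp} \|x_0\| \qquad \text{for all } k \ge 0 .$$
\end{theorem}

\begin{proof}
We choose the rotations one period at a time. Suppose that they have been fixed before time $kp$, and that $x_{kp} \ne 0$. Take the tree from the proof of Theorem \ref{thm:main}(b), with $b_1 = x_{kp}/\|x_{kp}\|$. It has $N \le p - 2$ leaves. Place them at the $N$ times just before $(k+1)p - 1$, encoding a leaf with label $Y$ and argument $\theta$ by the matrix $\rho\, e^{\theta Y}$. At all other times in the period let $A_t = \rho I$.

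For $kp < t < (k+1)p$ we have $y_t = 0$ and $B_{t-1} u_{t-1} = 0$, so these tokens depend on neither the state nor the outputs of the network. The history before the first leaf is a fixed word, and the token at time $(k+1)p - 1$ is fixed. Theorem \ref{thm:blind} with $s = \pi/2$ gives two choices of rotations on which the network applies the same control $\bar u$ at that time. The resulting states are
$$x_{(k+1)p} = \pm \rho^p \|x_{kp}\|\, b_2 + \bar u .$$
At least one of them has norm at least $\rho^p \|x_{kp}\|$. We keep that choice and continue to the next period.
\end{proof}

With no control at all, the state has norm exactly $\rho^{kp} \|x_0\|$ at time $kp$. On this family, the worst-case growth under any network of the given size is therefore at least the open-loop growth.

\begin{thebibliography}{99}

\bibitem{akram} U. Akram and H. Vikalo. Transformers as implicit state estimators: In-context learning in dynamical systems. \textit{TMLR}, 2026. arXiv:2410.16546.

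\bibitem{alon} N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

\bibitem{barrington} D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. \textit{J. Comput. Syst. Sci.}, 38, 1989.

\bibitem{behle} C. Behle, A. Krebs and S. Reifferscheid. Non-solvable groups are not in FO+MOD+M\^AJ$_2$[REG]. \textit{LATA}, 2009.

\bibitem{benor} M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. \textit{SIAM J. Comput.}, 21, 1992.

\bibitem{chan} Y. H. Chan, S. Chen, F. Frick and J. T. Hull. Borsuk--Ulam theorems for products of spheres and Stiefel manifolds revisited. arXiv:1902.00935, 2019.

\bibitem{cfl} A. K. Chandra, S. Fortune and R. Lipton. Unbounded fan-in circuits and associative functions. \textit{J. Comput. Syst. Sci.}, 30, 1985.

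\bibitem{cpw} L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

\bibitem{du} Z. Du, H. Balim, S. Oymak and N. Ozay. Can Transformers learn optimal filtering for unknown systems? \textit{IEEE Control Systems Letters}, 7, 2023.

\bibitem{fadell} E. Fadell and S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk--Ulam and Bourgin--Yang theorems. \textit{Ergodic Theory Dynam. Systems}, 8, 1988.

\bibitem{goel} G. Goel and P. Bartlett. Can a Transformer represent a Kalman Filter? \textit{L4DC}, 2024. arXiv:2312.06937.

\bibitem{hahn} M. Hahn. Theoretical limitations of self-attention in neural sequence models. \textit{Trans. ACL}, 8, 2020.

\bibitem{heo} G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman and B. L. Sabatini. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573, 2026.

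\bibitem{horvath} B. Horvath, A. Kratsios, Y. Limmer and X. Yang. Transformers can solve non-linear and non-Markovian filtering problems in continuous time for conditionally Gaussian signals. arXiv:2310.19603, 2023.

\bibitem{kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \textit{Dokl. Akad. Nauk SSSR}, 114, 1957.

\bibitem{koz} A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.

\bibitem{liu} B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy and C. Zhang. Transformers learn shortcuts to automata. \textit{ICLR}, 2023.

\bibitem{merrill} W. Merrill, J. Petty and A. Sabharwal. The illusion of state in state-space models. \textit{ICML}, 2024.

\bibitem{ramos} E. A. Ramos. Equipartition of mass distributions by hyperplanes. \textit{Discrete Comput. Geom.}, 15, 1996.

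\bibitem{sarkka} S. S\"arkk\"a and \'A. F. Garc\'ia-Fern\'andez. Temporal parallelization of Bayesian smoothers. \textit{IEEE Trans. Automat. Control}, 66, 2021.

\bibitem{shak} M. Shakerinava, B. Khavari, S. Ravanbakhsh and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.

\bibitem{sprecher} D. A. Sprecher. On the structure of continuous functions of several variables. \textit{Trans. Amer. Math. Soc.}, 115, 1965.

\bibitem{varadarajan} V. S. Varadarajan. \textit{Lie Groups, Lie Algebras, and Their Representations}. Springer, 1984.

\bibitem{vaswani} A. Vaswani et al. Attention is all you need. \textit{NeurIPS}, 2017.

\bibitem{wagstaff} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne and I. Posner. Universal approximation of functions on sets. \textit{JMLR}, 23, 2022.

\bibitem{wei} J. Wei and E. Norman. On global representations of the solutions of linear differential equations as a product of exponentials. \textit{Proc. Amer. Math. Soc.}, 15, 1964.

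\end{thebibliography}

\end{document}
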